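# The Limits of Partial Resilient Leader-Follower Consensus on Known Networks: NEXP-Completeness and a Factor-Two Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how many followers must be given up when a network is not robust enough for resilient leader-follower consensus. We consider $F$-local Byzantine adversaries, an eventually constant reference, and all deterministic algorithms that may know the network. Nothing is required of the followers that are given up. The *optimal loss* $\lambda$ is the least achievable worst-case number of non-convergent normal followers. We characterize $\lambda$ for arbitrary time-varying digraphs. For periodic ones, we give a distributed algorithm that loses at most $2\lambda$ followers with scalar messages and polynomial memory, though in exponential time. We then prove that deciding $\lambda\le k$, which is in coNP for $k=0$, is PSPACE-complete for $k=1$ and NEXP-complete for every $k\ge2$. The hardness holds for periodic digraphs with any fixed $F\ge3$, and for static digraphs with $F$ in the input. Hence, with no unproven assumption, no condition in coNP, the class containing the standard robustness conditions, characterizes $\lambda\le k$ for $k\ge2$. The factor two is optimal for polynomial-memory algorithms unless PSPACE = NEXP. For static $n$-node digraphs with $F=1$, estimating $\lambda/n$ within some additive constant is NEXP-hard.

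## I. Introduction

Resilient consensus algorithms let normal agents agree although other agents transmit false information. The best-known are the Mean Subsequence Reduced (MSR) algorithms, whose guarantees rest on $r$-robustness of the communication graph [2]. In the leader-follower problem, where agents track a reference held by leaders, strong $r$-robustness plays this role [3].

When every normal agent must succeed, the limits of arbitrary algorithms are also known. Reliable communication on a known graph is possible exactly when no two possible adversary sets together form a cut [4]–[7], and there are analogues for time-varying graphs [8], [9]. These robustness and cut conditions share a form: *every* choice of a few vertex sets must pass a simple test. On a given graph they are therefore in coNP, and $r$-robustness is coNP-complete [10].

Lee and Panagou [1] asked what survives when such conditions fail. They introduced *partial* resilient leader-follower consensus, in which only some normal followers converge. Their Bootstrap Percolation and MSR (BP-MSR) algorithm comes with a sufficient condition for each follower, and with inner and outer bounds on its convergent set. For leaderless MSR, non-convergent nodes were counted on special graph families in [11]. Almost-everywhere agreement also gives up some normal nodes, and that literature constructs sparse networks on which few are lost [12], [13].

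These works analyze particular algorithms or particular networks. They leave open **how many followers every algorithm must lose on a given network**, and whether a graph condition describes this number. The question differs from full consensus because there is a choice to make. A follower that cannot tell two adversary sets apart can be protected against either, but not against both. These choices must be coordinated across followers and across exponentially many adversary sets.

*Contributions:* We study the optimal loss $\lambda$ for $F$-local adversaries, eventually constant references, and deterministic algorithms that may know the network. Non-convergent followers are not constrained.

- We determine which convergent sets can be guaranteed simultaneously in an arbitrary time-varying digraph (Theorem 1). This adapts the cut argument of [4]–[7] and is the basis for the main results below.
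- For periodic networks, we give one algorithm that loses at most $2\lambda$ followers, using scalar messages, polynomial memory and exponential time (Theorem 2). No polynomial-memory algorithm has a smaller factor unless PSPACE = NEXP (Corollary 2).
- We prove that deciding $\lambda\le k$ is PSPACE-complete for $k=1$ and NEXP-complete for $k\ge2$, on periodic networks with fixed $F\ge3$ and on static networks with $F$ in the input (Theorem 3). For $k\ge2$, no condition of the form above can then characterize $\lambda\le k$, even approximately within the gap between $k$ and $2k-1$. This conclusion is unconditional (Corollary 1).
- For static networks with $F=1$, we show that the *fraction* of lost agents is NEXP-hard to approximate within some constant (Theorem 4).

To our knowledge, these are the first results on the complexity of the optimal loss of a given network.

## II. Preliminaries

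We write $[m]=\{1,\dots,m\}$. Let $\mathbb G=(\mathcal G[t])_{t\ge0}$ be a sequence of digraphs on a set $\mathcal V$ of $n$ agents, partitioned into nonempty sets of leaders $\mathcal L$ and followers $\mathcal F$. Agent $i$ *hears* its in-neighbors $\mathcal N_i[t]$ at time $t$. The digraph $\mathcal G_\infty$ consists of the edges that appear infinitely often.

A *network* is a triple $\Sigma=(\mathbb G,\mathcal L,F)$. It is *periodic* if $\mathbb G$ repeats a list of $P$ digraphs, and *static* if $P=1$. In computational problems this list is given explicitly.

### A. Resilient Consensus

**Definition 1 (admissible set).** A set $A\subseteq\mathcal V$ is *$F$-local* if $|\mathcal N_i[t]\cap A|\le F$ for all $i\notin A$ and all $t$. It is *admissible* if, in addition, $\mathcal L\not\subseteq A$. The family of admissible sets is $\mathfrak A$.

An unknown set $A\in\mathfrak A$ is adversarial. Its members may send arbitrary messages, different ones to different out-neighbors, or nothing. The other agents are *normal*. At time $t$, each normal leader learns the reference $f_r[t]\in\mathbb R$. As in [1, Theorem 1], $f_r[t]=C_r$ for all $t\ge t_C$, where $C_r$ and $t_C$ are unknown.

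An *algorithm* is any deterministic rule by which normal agents choose their messages and their states $x_i[t]$ from their local histories. An agent may know $\Sigma$, the time, its identity and the sender of each message. A time step may contain several communication rounds, as in BP-MSR. Memory and messages are unrestricted unless stated otherwise.

### B. Tools from Complexity Theory

PSPACE is polynomial space and NEXP is nondeterministic exponential time. Hardness refers to polynomial-time many-one reductions. We use two standard facts [14]. First, NP $\ne$ NEXP. Second, by Savitch's theorem, reachability is in PSPACE for graphs whose vertices have polynomial length and whose edges can be tested in polynomial space.

A *succinct label cover* over $[K]$ is a Boolean circuit that maps each $e\in\{0,1\}^d$ to two strings $u_e,v_e\in\{0,1\}^d$ and a map $\pi_e:[K]\to[K]$. A labeling $\sigma_1,\sigma_2:\{0,1\}^d\to[K]$ *satisfies* $e$ if $\pi_e(\sigma_1(u_e))=\sigma_2(v_e)$. The next lemma is the PCP theorem for NEXP [14, Ch. 11], [15], [16], in two-prover form and amplified by parallel repetition [17].

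**Lemma 1.** *For every $\delta>0$ there is a $K$ for which it is NEXP-hard to distinguish succinct label covers over $[K]$ in which some labeling satisfies every $e$ from those in which no labeling satisfies more than a $\delta$ fraction.*

**Lemma 2 ([18]).** *Join $g,g'\in[3]^K$ when they differ in every coordinate. Every independent set has at most $3^{K-1}$ elements, and those of this size have the form $\{g:g(j)=c\}$.*

## III. Problem Statement

We use the notion of convergent follower from [1] and make its dependence on $A$ explicit.

**Definition 2 (loss).** Fix an algorithm $\Pi$ and $A\in\mathfrak A$. A follower $i\notin A$ is *convergent* if $x_i[t]-f_r[t]\to0$ for all initial states, all eventually constant references and all behaviors of $A$. Let $X_\Pi(A)$ be the set of the other normal followers. The *loss* of $\Pi$ is $\max_{A\in\mathfrak A}|X_\Pi(A)|$. The *optimal loss* $\lambda=\lambda(\Sigma)$ is the least loss of any algorithm.

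Full resilient leader-follower consensus is achievable exactly when $\lambda=0$.

**Remark 1.** A follower counts as lost if *some* behavior of $A$ makes it fail. Definition 2 does not require lost followers to stay in the convex hull of the normal states, an additional property of BP-MSR. Section V shows that this property can force the loss of every follower.

**Problem 1.** Given $\Sigma$, determine $\lambda$ and find an algorithm whose loss is as close to $\lambda$ as possible.

## IV. Optimal Partial Resilient Leader-Follower Consensus

Consider one follower that hears two leaders, with $F=1$. By copying either leader, it converges whenever that leader is normal. No algorithm protects it against both possible adversaries. In general there is thus no largest convergent set, and the designer must decide whom to give up under each adversary set.

**Definition 3 (plan).** A set $U\subseteq\mathcal V$ *cuts off* a follower $i\notin U$ if $\mathcal G_\infty-U$ has no path from $\mathcal L\setminus U$ to $i$. A *plan* assigns a set $X(A)\subseteq\mathcal F\setminus A$ to each $A\in\mathfrak A$ so that, for all $A,B\in\mathfrak A$, possibly equal,
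$$A\cup B\text{ cuts off }i\quad\Longrightarrow\quad i\in X(A)\cup X(B).\tag{1}$$
Its *width* is $\max_A|X(A)|$. The sets against which it protects $i$ form the family $\mathfrak P_i=\{B\in\mathfrak A:i\notin B\cup X(B)\}$.

### A. Convergent Set Analysis

**Theorem 1.** *Let $\Sigma$ be any network.*

- *For every algorithm $\Pi$, the map $X_\Pi$ is a plan. This remains true if convergence is required only for zero initial states and $\{0,1\}$-valued references.*
- *For every plan $X$, some algorithm $\Pi$ has $X_\Pi(A)\subseteq X(A)$ for all $A\in\mathfrak A$.*

*Hence $\lambda$ is the least width of a plan.*

*Proof.* **First claim.** Let $U=A\cup B$ cut off $i$. Choose $t_0$ so that only edges of $\mathcal G_\infty$ appear from $t_0$ on. Let $\mathcal R$ be the set of agents that can reach $i$ in $\mathcal G_\infty-U$, including $i$. It contains no leader, and from $t_0$ on its members hear only $\mathcal R\cup U$.

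We build two executions with zero initial states. In the first, the adversary set is $A$ and $f_r\equiv0$. In the second, it is $B$, and $f_r$ switches from $0$ to $1$ at $t_0$. Before $t_0$ the adversaries follow $\Pi$, so the executions coincide. From $t_0$ on, the agents in $A\cap B$ are silent. Each agent in exactly one of $A,B$ is normal in one execution, and in the other it repeats the messages it sends there. This defines both executions by induction on the rounds.

By the same induction, each member of $\mathcal R$ has the same history in both executions. The common trajectory of $i$ cannot tend to both $0$ and $1$, so (1) holds.

**Second claim.** Each agent $j$ stores and transmits, for every $U\subseteq\mathcal V$, a value $y_j^U$ with a time stamp. The pair is initially $(\bot,-1)$. A leader sets it to $(f_r[t],t)$. A follower keeps the pair with the largest stamp among its own and those received from in-neighbors outside $U$.

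Let $A$ be the adversary set and suppose $U\supseteq A$. Agents outside $U$ accept pairs for $U$ only from each other. They therefore hold only initial pairs and true pairs $(f_r[s],s)$. If $i\notin U$ and $U$ does not cut off $i$, then the stamp of $i$ tends to infinity, by induction along a path in $\mathcal G_\infty-U$. So eventually $y_i^U=C_r$.

Follower $i$ *confirms* $B\in\mathfrak P_i$ with value $v\in\mathbb R$ if $y_i^{B\cup B'}=v$ for all $B'\in\mathfrak P_i$. It then sets $x_i=v$. Suppose $A\in\mathfrak P_i$. By (1), no set $A\cup B$ with $B\in\mathfrak P_i$ cuts off $i$, so eventually
$$y_i^{A\cup B}=C_r\qquad\text{for all }B\in\mathfrak P_i.\tag{2}$$
From then on $A$ is confirmed, and every confirmed $B$ has the value $y_i^{B\cup A}=C_r$. ∎

**Remark 2.** The two-execution argument and the comparison of paths avoiding two adversary sets are classical [4]–[7]. Freshness indices serve a similar purpose to our stamps in [19]. The new difficulty lies in the width, which couples the choices made at different followers.

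### B. Analysis of the Plan-and-Confirm Algorithm

The algorithm above needs exponential memory, both for the plan and for the values. We remove both needs on periodic networks. The first step combines multiplicative weights [20] with the usual rounding for vertex cover. Running multiplicative weights on an exponentially large program in polynomial space is an idea also used in [21].

**Lemma 3.** *Every periodic network has a plan $X$ of width at most $2\lambda$ such that one polynomial-space procedure, given $(\Sigma,i,A)$, decides whether $i\in X(A)$.*

*Proof.* Fix $k\in\{0,\dots,n-1\}$. Introduce variables $z_{i,A}$ for $A\in\mathfrak A$ and $i\in\mathcal F\setminus A$. Consider the affine forms
$$\sum_i z_{i,A}-k\quad(A\in\mathfrak A),\qquad\quad 1-z_{i,A}-z_{i,B}\quad(A\cup B\text{ cuts off }i).$$
Call them $g_1,\dots,g_M$. Then $M\le2^n+n4^n\le8^n$, and $|g_c|\le n$ on binary vectors. Plans of width at most $k$ are the binary vectors on which every form is nonpositive.

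Put $\epsilon=1/(4n)$, $\eta=1/(8n^3)$, $J=192n^5$ and $w_c^1=1$. For $r=1,\dots,J$, let $z^r$ be the binary vector that equals $1$ exactly at the variables with a negative coefficient in $\sum_cw_c^rg_c$. Thus $z^r$ minimizes this sum over binary vectors. Update
$$w_c^{r+1}=w_c^r\bigl(1+\eta g_c(z^r)\bigr),$$
and let $\bar z$ be the average of $z^1,\dots,z^J$.

Suppose $k\ge\lambda$. Comparison with an optimal plan gives $\sum_cw_c^rg_c(z^r)\le0$, so the total weight never increases. Hence $\ln w_c^{J+1}\le\ln M\le3n$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain
$$g_c(\bar z)\le\eta n^2+\frac{3n}{\eta J}=\epsilon\qquad\text{for all }c.\tag{3}$$

Now take the least $k$ for which (3) holds, so that $k\le\lambda$. Set
$$X(A)=\{i:\bar z_{i,A}\ge(1-\epsilon)/2\}.$$
The forms of the second kind show that $X$ is a plan. Those of the first kind give $|X(A)|\le2(k+\epsilon)/(1-\epsilon)$. This is less than $2k+1$ because $\epsilon(2k+3)<1$. So the width is at most $2\lambda$.

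It remains to bound the space. Admissibility and cutting off can be tested in polynomial time, and every weight has $O(J\log n)$ bits. To find one coordinate of $z^r$, run through the forms and accumulate its coefficient. Recompute each weight from the at most $nJ$ earlier coordinates on which it depends. This recursion has depth at most $J$ and uses polynomial space at each level. Checking (3) is one more enumeration. ∎

Algorithm 1 uses this plan and handles the sets $B\cup B'$ one at a time. All agents enumerate subsets in the same order. Only line 5 advances time.

**Algorithm 1: Plan-and-Confirm, at agent $i$**

```
 1  repeat forever: for each B ⊆ V
 2     v ← ⊥;  ok ← (i is a follower and B ∈ 𝔓_i)
 3     for each B' ⊆ V
 4        y ← ⊥
 5        for each of the next nP time steps t
 6           if i is a leader: y ← f_r[t]
 7           if y ≠ ⊥: transmit y
 8           else if a value arrives from an agent outside B ∪ B':
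 9              y ← the value from the least such agent
10        if ok and B' ∈ 𝔓_i:
11           if y = ⊥ or v ∉ {⊥, y}: ok ← false
12           v ← y
13     if ok: x_i ← v
```

**Theorem 2.** *On every periodic network, Algorithm 1 with the plan of Lemma 3 has loss at most $2\lambda$. Each agent transmits at most one scalar per step, and stores three scalars and $\mathrm{poly}(n,P)$ bits. Under adversary set $A$, every normal follower outside $X(A)$ has $x_i[t]=C_r$ for all $t\ge t_C+2nP4^n$.*

*Proof.* The resource bounds follow from Lemma 3. Let $A\in\mathfrak P_i$, and consider a run of lines 4–9 that starts at or after $t_C$ with $U=B\cup B'\supseteq A$. Agents outside $U$ hold only $\bot$ or $C_r$. Each edge of $\mathcal G_\infty$ appears in any $P$ consecutive steps. So if $i\notin U$ and $U$ does not cut off $i$, the value $C_r$ reaches $i$ within $nP$ steps.

Now consider a run of lines 2–13 with $B\in\mathfrak P_i$ that starts at or after $t_C$. By (1), the iteration $B'=A$ returns $C_r$. Line 13 therefore assigns $C_r$ or nothing. If $B=A$, every iteration with $B'\in\mathfrak P_i$ returns $C_r$, and the assignment is made. A sweep over all $B$ takes $nP4^n$ steps, which gives the time bound. ∎

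### C. Complexity of the Optimal Loss

We now show that the factor two reflects a real barrier. The following game isolates the coordination problem behind a plan.

**Definition 4 (covering game).** A *covering game* with $m\ge2$ players consists of relations $R_1,\dots,R_m$ on $\{0,1\}^h$, given by Boolean circuits. A *cover* assigns a set $Y(a)\subseteq[m]$ to each string $a$ so that $R_i(a,b)$ implies $i\in Y(a)\cup Y(b)$. Its width is $\max_a|Y(a)|$. The *value* of the game is the least width of a cover.

The key step is that a network of polynomial size can carry any such game, although the game has exponentially many strings.

**Lemma 4.** *From a covering game of value $\nu$ with $m$ players, one can construct in polynomial time a network with $m$ followers and $\nu\le\lambda\le\max\{\nu,1\}$. The network can be taken periodic with any prescribed constant $F\ge3$, or static with $F$ depending on the game.*

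*Proof.* **Patterns.** Using variables $w$ for the gates, write $R_i(a,b)$ as $\exists w\,\varphi_i(a,b,w)$, where $\varphi_i$ is a 3-CNF formula. Pad $w$ so that $(a,b,w)$ has a common length $\ell-1$, with $\ell\ge4$. In the periodic case also ensure $\ell\ge F$. In the static case set $F=\ell$.

A *pattern* is a string $z\in\{0,1\}^\ell$, and $\neg z$ is its bitwise complement. If $z_1=0$, read the remaining bits as $(a,b,w)$ and put $\mathrm{tag}(z)=a$. If $z_1=1$, read their complement as $(a,b,w)$ and put $\mathrm{tag}(z)=b$. Call $z$ *$i$-valid* if $\varphi_i(a,b,w)$ holds. Since $z$ and $\neg z$ yield the same triple, we have:

> (P) The $i$-valid patterns are closed under complement. As $z$ ranges over them, the unordered pairs $\{\mathrm{tag}(z),\mathrm{tag}(\neg z)\}$ are exactly the pairs related by $R_i$.

For patterns $z^1,\dots,z^m$, consider the statements "$z^i$ is $i$-valid" and "$\mathrm{tag}(z^i)=\mathrm{tag}(z^j)$". By distinguishing the values of the first bits, we write each as a conjunction of clauses, with no auxiliary variables. Each clause has at most four literals, on distinct variables, and includes the first bit of every pattern in its statement. Let $\Psi$ be the set of all these clauses.

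**The network.** The followers are $1,\dots,m$. For each follower $i$ and position $p\in[\ell]$, create a *pair* of leaders $\{u_{i,p,0},u_{i,p,1}\}$. Let $S_i$ be the union of the pairs of $i$, and put $S_i(z)=\{u_{i,p,z_p}:p\in[\ell]\}$.

A *window* of $i$ is the union of $F$ cyclically consecutive pairs of $i$. At time $t$, follower $i$ hears exactly the window starting at position $t$ modulo $\ell$. For $F=\ell$ this does not depend on $t$.

Define two kinds of *test sets*, for all followers $i\ne j$:

1. The sets $(W\setminus Q)\cup Q'$, where $W$ is a window of $i$, $Q$ is a pair in $W$, and $Q'$ is a pair of $j$.
2. One set for each clause $C\in\Psi$ whose variables lie in $z^i,z^j$. It consists of the $|C|$ leaders representing the bit values that falsify $C$, together with $F+1-|C|$ other pairs of $i$ or $j$. This is possible because $|C|\le4\le F+1\le2\ell$.

For each test set, add $F+1$ leaders, called *monitors*, that always hear exactly this set. Every member of every $S_i$ always hears all monitors. There are no other edges. A set $U$ with $i\notin U$ cuts off $i$ exactly when $S_i\subseteq U$.

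**Claim 1.** *If $I\subseteq[m]$ and the patterns $z^i$, $i\in I$, are $i$-valid with a common tag, then $A=\bigcup_{i\in I}S_i(z^i)$ is admissible.*

The set $A$ contains no monitor and at most one member of each pair. So it has at most $F$ members in each window and in each test set of the first kind. To have $F+1$ members in a test set of the second kind, the patterns $z^i$, $i\in I$, would have to assign all variables of $C$ and falsify it. This contradicts validity or equality of tags.

Say that $A\in\mathfrak A$ *exposes* $i$ if $A\cup B$ cuts off $i$ for some $B\in\mathfrak A$.

**Claim 2.** *If $A$ exposes at least two followers, then $A\cap S_i=S_i(z^i)$ for every exposed $i$, where the $z^i$ are $i$-valid with a common tag.*

Let $i\ne j$ be exposed. Each window of $i$ has $2F$ members and is covered by two $F$-local sets that omit $i$. Hence it has exactly $F$ members of $A$. The same holds for $j$.

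In particular, some member of $S_i$ is outside $A$. It hears all monitors, so at most $F$ monitors are in $A$. Every test set is thus heard by a monitor outside $A$, and so has at most $F$ members of $A$.

The test sets of the first kind give $|A\cap Q'|\le|A\cap Q|$ for every pair $Q$ of $i$ and $Q'$ of $j$. The reverse inequality holds by symmetry. All these pairs therefore meet $A$ equally often, and the count in a window shows that each meets it once. This defines $z^i$ and $z^j$. The test sets of the second kind now show that they falsify no clause of $\Psi$, which proves the claim.

**From covers to plans.** Let $Y$ be a cover. If $A$ exposes at most one follower, let $X(A)$ be the exposed set. Otherwise let $X(A)$ be the set of exposed followers in $Y(a)$, where $a$ is the tag from Claim 2.

Suppose $A\cup B$ cuts off $i$. Both sets expose $i$. If one of them exposes only $i$, then (1) holds. Otherwise Claim 2 and $S_i\subseteq A\cup B$ give $A\cap S_i=S_i(z)$ and $B\cap S_i=S_i(\neg z)$ for an $i$-valid $z$. Then (1) follows from (P). Hence $\lambda\le\max\{\nu,1\}$.

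**From plans to covers.** Let $X$ be a plan. Call $z$ *losing for $i$* if $i\in X(A)$ for every $A\in\mathfrak A$ with $i\notin A$ and $A\cap S_i=S_i(z)$. By (1), at least one of $z,\neg z$ is losing for $i$. Put
$$Y(a)=\{i:\text{some }i\text{-valid pattern with tag }a\text{ is losing for }i\}.$$
By (P), $Y$ is a cover. Fix $a$ and choose one such pattern for each $i\in Y(a)$. Claim 1 combines them into a single admissible $A$ that contains no follower, and $Y(a)\subseteq X(A)$. Hence $\nu\le\lambda$. ∎

The next lemma adapts the argument of Austrin, Guruswami and Håstad for $(2+\epsilon)$-SAT [22] to covering games.

**Lemma 5.** *For every fixed $k\ge2$, it is NEXP-hard to distinguish covering games of value at most $k$ from those of value at least $2k-1$. The number of players depends only on $k$.*

*Proof.* Take an instance from Lemma 1 with $\delta=1/k^2$. A *literal* is a tuple $(s,u,S,c)$ with $s\in\{1,2\}$, $u\in\{0,1\}^d$, $S\subseteq[K]$ and $c\in[4k]$. Its *opposite* is $(s,u,S^{\mathsf c},c)$, where $S^{\mathsf c}=[K]\setminus S$. Its *player* is $(s,\{S,S^{\mathsf c}\},c)$.

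Given $e$, a label $j\in[K]$ *hits* a set $S$ placed at $(1,u_e)$ if $j\in S$. It hits a set $S$ placed at $(2,v_e)$ if $\pi_e(j)\in S$. A *question* consists of some $e$ and a set of literals at $(1,u_e)$ and $(2,v_e)$, such that each label hits at most $k$ of them. Let $R_i(a,b)$ hold when $a,b$ encode questions that contain opposite literals of player $i$. Since $k$ and $K$ are constants, these relations have polynomial-size circuits.

**Completeness.** Suppose $\sigma$ satisfies every $e$. Call $(s,u,S,c)$ true if $\sigma_s(u)\in S$. Let $Y(a)$ be the set of players of the true literals of $a$, or $\emptyset$ if $a$ is not a question. One of any two opposite literals is true, so $Y$ is a cover. The true literals of a question are those hit by $\sigma_1(u_e)$, so the width is at most $k$.

**Soundness.** Let $Y$ be a cover of width at most $2k-2$. Call a literal *losing* if its player is in $Y(a)$ for every question $a$ containing it. At least one of two opposite literals is losing. Call $S$ *heavy at $(s,u)$* if it has a subset $T$ such that $(s,u,T,c)$ is losing for at least $2k$ values of $c$. Then $S$ or $S^{\mathsf c}$ is heavy, for every $S$. Moreover:

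> (H) For no $e$ is there a list of $2k-1$ heavy sets at $(1,u_e)$ and $(2,v_e)$, with repetitions allowed, such that each label hits at most $k$ entries.

Indeed, replace each entry by its subset $T$, and greedily choose distinct indices $c$ that make the literals losing. The result is a question with $2k-1$ losing literals of distinct players, contrary to the width of $Y$.

At each $(s,u)$ that occurs in some $e$, choose an inclusion-minimal heavy set $S$. Suppose it has distinct elements $j_1,\dots,j_k$. No $S\setminus\{j_p\}$ is heavy, so every $S^{\mathsf c}\cup\{j_p\}$ is heavy. These $k$ sets and $k-1$ copies of $S$ contain each element at most $k$ times, contrary to (H). Hence $|S|\le k-1$.

Let $S_1,S_2$ be the sets chosen at $(1,u_e)$ and $(2,v_e)$. If $\pi_e(S_1)\cap S_2=\emptyset$, then $k$ copies of $S_1$ and $k-1$ copies of $S_2$ contradict (H). So this intersection is nonempty for every $e$. Drawing the labels independently and uniformly from the chosen sets satisfies each $e$ with probability at least $1/(k-1)^2>\delta$. Some labeling therefore satisfies more than a $\delta$ fraction. ∎

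**Theorem 3.** *Consider periodic networks with a fixed $F\ge3$, or static networks with $F$ in the input.*

- *Deciding $\lambda=0$ is in coNP.*
- *Deciding $\lambda\le1$ is PSPACE-complete.*
- *For every fixed $k\ge2$, deciding $\lambda\le k$ is NEXP-complete, and distinguishing $\lambda\le k$ from $\lambda\ge2k-1$ is NEXP-hard. For $k=2$, three followers suffice.*

*Proof.* **First claim.** By Theorem 1, $\lambda>0$ exactly when two admissible sets together cut off a follower. Such a witness can be checked in polynomial time.

**Second claim.** Plans of width at most one are the solutions of the 2-CNF formula with clauses $z_{i,A}\vee z_{i,B}$ from (1), and $\neg z_{i,A}\vee\neg z_{j,A}$ for $i\ne j$. Its satisfiability is decided by reachability tests in its implication graph, so the problem is in PSPACE.

For hardness, take a halting deterministic polynomial-space machine and an input. Include a step counter in the configurations. We may assume that accepting configurations have no successor and that the initial one is not accepting. Give each step the color $1$ or $2$ by the parity of the counter, and let $R_1,R_2$ be the successor relations of these colors. Let $R_3$ consist of the pairs $(a,a)$ with $a$ initial or accepting.

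In a cover of width one, the initial configuration receives $\{3\}$. Since colors alternate, each later configuration of the run must receive the color of its incoming step. The run therefore cannot accept.

Conversely, suppose the run rejects. Give $\{3\}$ to the initial and accepting configurations. Give each other configuration of the run its incoming color, and each remaining configuration its outgoing color, if it has one. This is a cover of width one. By Lemma 4, $\lambda\le1$ exactly when the machine rejects.

**Third claim.** A plan can be guessed and checked in exponential time. Hardness follows from Lemmas 4 and 5.

For three followers, let $R_1=R_2=R_3$ be the adjacency relation of a graph given by a circuit. A proper 3-coloring $\chi$ yields the cover $Y(a)=[3]\setminus\{\chi(a)\}$. Conversely, a cover of width at most two yields a proper coloring by choosing $\chi(a)\notin Y(a)$. Such succinct 3-coloring is NEXP-complete [23], and Lemma 4 applies. ∎

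With three followers, $\lambda\le2$ says that some algorithm has a nonempty convergent set whenever all three are normal. Thus it is already NEXP-complete to decide whether any partial consensus can be guaranteed.

**Corollary 1.** *Fix $k\ge2$ and either class of networks in Theorem 3. No property in NP or coNP holds for all networks with $\lambda\le k$ and fails for all networks with $\lambda\ge2k-1$. No such property is in PSPACE unless PSPACE = NEXP.*

*Proof.* Such a property is NEXP-hard. Membership in NP would give NP = NEXP, which is false. Membership in coNP would give NP $\subseteq$ NEXP $\subseteq$ coNP, hence NP = coNP, and again NP = NEXP. The last statement is immediate. ∎

The first statement excludes every condition that applies a polynomial-time test to all choices of polynomially many vertex sets. The second covers conditions with alternating quantifiers over vertex sets.

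To compare Algorithm 1 with its competitors, define a *polynomial-memory scheme* as one deterministic program run by all agents on periodic networks. Each agent receives $\Sigma$, its identity, and an arbitrary advice string of polynomial length that depends on $\Sigma$. The advice allows unlimited offline design. For binary references and zero initial states, all memory, workspace and messages have polynomially many bits. This includes any clock and the rational state $x_i$. Longer incoming messages are ignored, and a step has polynomially many rounds. Algorithm 1 is such a scheme without advice, since it only copies and compares scalars.

**Corollary 2.** *Suppose PSPACE $\ne$ NEXP and fix $k\ge2$. No polynomial-memory scheme has loss at most $2k-2$ on all periodic networks with $\lambda\le k$. In particular, for no $\epsilon>0$ does such a scheme always have loss at most $(2-\epsilon)\lambda$.*

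*Proof.* Suppose such a scheme exists. For an arbitrary advice string, replace any local computation that loops or exceeds the bounds by a fixed default. Each advice string then defines an algorithm. Define its *binary loss* as in Definition 2, using only zero initial states and binary references. The binary loss is at most the loss, and by Theorem 1 it is at least $\lambda$.

The binary loss can be computed in polynomial space. Given $A$, a configuration consists of $t$ modulo $P$ and the memories of the normal agents. A transition is determined by the reference bit and the adversarial messages. There are finitely many configurations. So $i$ is non-convergent exactly when, for some $c\in\{0,1\}$, a reachable configuration with $x_i\ne c$ lies on a cycle whose transitions all use reference $c$. Savitch's theorem decides this, and we enumerate $A$ and $i$.

Now enumerate the advice strings, and accept if one has binary loss at most $2k-2$. This accepts when $\lambda\le k$ and rejects when $\lambda\ge2k-1$. Theorem 3 gives NEXP $\subseteq$ PSPACE, a contradiction. For the last statement, take $k\ge2/\epsilon$. ∎

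### D. Static Networks with $F=1$

The networks in Theorem 3 have few followers. We next show that hardness persists when a constant fraction of the agents is at stake, with no time variation and with $F=1$.

**Theorem 4.** *There is a constant $\gamma>0$ such that, for static networks with $F=1$, it is NEXP-hard to distinguish $\lambda\le(2/3+\gamma)n$ from $\lambda\ge(2/3+2\gamma)n$.*

*Proof.* **An auxiliary graph.** Take an instance from Lemma 1 with $\delta=1/2$, and put $\gamma=3^{-K}/18$. We use a long-code graph of the kind familiar from hardness of coloring [24]. The *transcript* of $e$ lists all wire values of the circuit on input $e$. Let $h$ be its length, and pad $u_e,v_e$ with zeros to this length.

A *role* is a pair $(s,g)\in\{0,1,2\}\times[3]^K$. The vertices of a graph $H$ are the pairs of a role and a string $a\in\{0,1\}^h$. Those with the same $(s,a)$ form a *cloud*, a copy of $[3]^K$, which we join internally as in Lemma 2. Each $e$ has three clouds: $(0,\text{transcript of }e)$, $(1,u_e)$ and $(2,v_e)$. Join $g$ in the first to $g'$ in the second or third when
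$$g(j)\ne g'(\pi(j))\quad\text{for all }j\in[K],\tag{4}$$
where $\pi$ is the identity for the second cloud and $\pi_e$ for the third.

Adjacent vertices have different roles. For two fixed roles, adjacency is a polynomial-size CNF formula in the two strings, with no auxiliary variables. Indeed, it consists of gate checks, equalities of bits, and a condition on the constantly many bits of $\pi_e$.

Suppose a labeling satisfies every $e$. Give the first two clouds of $e$ the label $\sigma_1(u_e)$ and the third the label $\sigma_2(v_e)$. Label unused clouds arbitrarily. Coloring each $g$ by its value at the label of its cloud is a proper 3-coloring of $H$.

Suppose instead that no labeling satisfies more than half of the $e$. Let $\mu$ be the distribution that picks $e$, one of its clouds, and a vertex of that cloud, all uniformly. Let $I$ be independent. Call a cloud *full* if $I$ contains a third of it. By Lemma 2, $I$ then meets it in a set $\{g:g(j)=c\}$, and we label the cloud $j$.

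If all three clouds of $e$ are full, these labels satisfy $e$. To see this, let $(j_0,c_0)$ describe the first cloud and $(j',c')$ one of the others, and suppose $\pi(j_0)\ne j'$. Choose $g'$ with $g'(j')=c'$ and $g'(\pi(j_0))\ne c_0$. Then choose $g$ with $g(j_0)=c_0$ satisfying (4). These are adjacent members of $I$, a contradiction.

At least half of the $e$ therefore have a cloud that is not full, and
$$\mu(I)\le\tfrac13-\tfrac16\,3^{-K}=\tfrac13-3\gamma.\tag{5}$$

**Adjacency as a hitting condition.** A vertex with role $\rho$ and string $a$ *owns* the symbols $\langle\rho\rangle$ and $\langle\rho,p,a_p\rangle$ for $p\in[h]$. Two symbols are *incompatible* if they have different roles or give different bits to the same position. Any set of pairwise compatible symbols is owned by some vertex. Form the following *requirements*, which are sets of symbols:

- For each role $\rho$, take $\{\langle\tau\rangle:\tau\ne\rho\}$.
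- For each two distinct roles $\rho,\rho'$ and each clause of their adjacency formula, take the symbols that satisfy its literals, together with $\{\langle\tau\rangle:\tau\ne\rho,\rho'\}$. For roles that are never adjacent, use the empty clause.

Two vertices are adjacent exactly when their symbols together meet every requirement.

**The network.** There are $N$ followers called *targets*, where $N$ is a multiple of $3$. The other agents are as follows.

- For each requirement, build three directed paths. Each has one node for every symbol of the requirement, followed by a *terminal*. Only the first node is a leader. Every target hears every terminal.
- For each two nodes with incompatible symbols, add two leaders, called *monitors*, that hear exactly these nodes.
- Take a complete binary tree, directed toward its root, with a distinct leaf assigned to each role. Replace the root by the targets, each of which hears both children of the root. The leaves are leaders and hear all monitors. The other tree nodes are followers.

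The number $n_0$ of non-targets is polynomial and does not depend on $N$. Choose a polynomial $N$ with $n_0\le\gamma n$, where $n=N+n_0$.

**Upper bound.** Suppose $H$ has a proper 3-coloring. Let $A\in\mathfrak A$ omit some target. Since $F=1$, we can descend the tree outside $A$ to a leaf. That leaf hears all monitors, so at most one monitor is in $A$. Hence the symbols of the nodes in $A$ are pairwise compatible. Choose a vertex $\xi(A)$ that owns them.

Suppose $A\cup B$ cuts off a target. Each of $A,B$ contains at most one terminal. So each requirement has a path whose terminal is outside $A\cup B$, and a symbol node of this path must be in $A\cup B$. Thus $\xi(A)$ and $\xi(B)$ are adjacent.

Divide the targets equally among the three colors. Let $X(A)$ contain all normal followers except the targets with the color of $\xi(A)$. This is a plan, so $\lambda\le2N/3+n_0\le(2/3+\gamma)n$.

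**Lower bound.** Suppose (5) holds for every independent set. For a vertex $\xi$ of role $\rho$, let $A_\xi$ consist of the nodes whose symbols $\xi$ owns, and all tree nodes off the path from leaf $\rho$ to the targets. It contains no target, terminal or monitor. It contains at most one in-neighbor of each monitor, and exactly one child of each normal inner tree node and each target. Nodes on the directed paths have in-degree at most one. So $A_\xi$ is admissible.

If $\xi,\xi'$ are adjacent, then $A_\xi\cup A_{\xi'}$ contains every leaf and meets the three paths of every requirement. It therefore cuts off all targets. For any plan $X$ and target $i$, the set $\{\xi:i\notin X(A_\xi)\}$ is thus independent. Taking an optimal plan and averaging over $\xi\sim\mu$ gives
$$\lambda\ge(2/3+3\gamma)N\ge(2/3+3\gamma)n-n_0\ge(2/3+2\gamma)n.\qquad∎$$

## V. Illustrative Example

We compare the optimal loss with that of existing algorithms. Let $F=2$, and let an odd number $l\ge3$ of leaders all hear one another. For each two leaders, add a follower that hears exactly those two. An admissible set omits a leader, so it contains at most two leaders. Every set of two leaders is admissible.

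*1) Comparison:* BP-MSR activates a follower only if it has $2F+1=5$ active in-neighbors, so no follower updates. The W-MSR algorithm [2] discards every received value that differs from the follower's own. Both lose all $\binom l2$ followers.

So does any algorithm that keeps followers in the convex hull of the normal agents' initial states and reference values. If these values are all $0$, a follower must stay at $0$ whatever its two possibly adversarial leaders send. It then also stays at $0$ when they are normal and the reference is $1$.

*2) Optimal loss:* Here $\lambda=l-1$. For the upper bound, orient the complete graph on the leaders as a regular tournament, and let each follower copy the head of its edge. Each leader is copied by $(l-1)/2$ followers, so at most $l-1$ are lost.

For the lower bound, consider the follower of leaders $p,q$. By (1), it is lost under $\{p,q\}$. It is also lost under all $l-2$ other pairs containing $p$, or under all $l-2$ other pairs containing $q$. There are as many followers as pairs of leaders, so some pair causes the loss of at least $l-1$ followers.

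## VI. Conclusions

This paper characterized the least number of followers that a deterministic algorithm must give up on a known network, under $F$-local adversaries and an eventually constant reference. On periodic networks, allowing one lost follower makes feasibility PSPACE-complete, and allowing two makes it NEXP-complete. Conditions of the usual robustness form can therefore certify partial consensus, but they cannot describe its exact limit. A polynomial-memory algorithm comes within a factor two of that limit, and no smaller factor is possible unless PSPACE = NEXP.

Several questions remain. When $\lambda\le k$ with $k\ge2$, our results do not decide whether polynomial memory can guarantee the single intermediate loss $2k-1$. Algorithm 1 needs knowledge of the network and exponential time. Our hardness constructions use directed graphs and local fault bounds, so undirected graphs and $F$-total adversaries are not covered.
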